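# A SHORT PROOF OF THE ZHOU–SEN THEOREM ON EXTREMA OF CONDITIONAL SAMPLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $G(x|y)$ be the conditional distribution of a nonnegative variable $X$ given a real covariate $Y=y$, and let $G_{nk}(x|y)$ be its $k$ nearest neighbor estimator from $n$ independent observations, with $k\to\infty$ and $k=O(n^{4/5})$. Consider the largest value of $\Psi(x,G_{nk}(x|y))$ over the $k$ selected observations. Under smoothness, integrability and separation conditions, a theorem of Zhou and Sen says that this maximum is asymptotically linear in $G_{nk}-G$, uniformly for $y$ within $O(k/n)$ of a fixed point. We derive the theorem from a counting identity and Doob's inequality, without induced order statistics, entropy bounds or weak convergence. The Gaussian limits follow as corollaries. Two of the original conditions are stated in the form in which the original proof uses them, and examples show that the theorem fails under their looser readings.

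*Mathematics Subject Classification.* Primary 62E20, 62G20; secondary 62G05, 62N05.

*Key words and phrases.* bundle strength; conditional empirical process; maximal inequality; nearest neighbor estimator; shrinking neighborhood.

## 1. INTRODUCTION

A classical problem of reliability theory concerns $n$ parallel filaments that share a load equally. Let $F_n$ be the empirical distribution of their strengths. A fraction $1-F_n(x)$ of the filaments survives a tension $x$, so the bundle can carry $\sup_x x[1-F_n(x)]$ per filament. Daniels (1945) proved that this quantity is asymptotically normal. Suh et al. (1970) and Phoenix and Taylor (1973) continued its study, and Sen et al. (1973) treated general extrema $\sup_x\Psi(x,F_n(x))$.

Zhou and Sen (2011) let the strength $X$ depend on a covariate $Y$. They estimate
$$h^0(y)=\sup_x\Psi(x,G(x|y))$$
by substituting the nearest neighbor estimator $G_{nk}$ for the conditional distribution $G$ and maximizing over the selected observations. Their main theorem (their Theorem 3) concerns real $y$ in a shrinking neighborhood of a point $y_0$. It says that the estimation error is, up to a uniform $o_p(k^{-1/2})$, a constant multiple of $G_{nk}-G$ at the true maximizer.

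Their proof rests on expansions for induced order statistics and on tightness of a two-parameter process, for which they appeal to the fourth moment calculations in their two preceding theorems. It also needs a separate extreme value argument and a division of the sample into three zones. We know of no other proof.

One might now try a functional limit theorem followed by the delta method. Limit theorems for conditional empirical processes were given by Stute (1986), Horváth and Yandell (1988), Einmahl and Mason (1997) and Portier (2021). For the differentiability of suprema, see Shapiro (1991) and Cárcamo et al. (2020). These tools would still leave work to do. Portier's limit theorem for nearest neighbors is for fixed $y$, and his bound uniform in $y$ loses a logarithmic factor. Moreover, the function being maximized moves with $y$, the derivative of $\Psi$ may be unbounded, and the maximum runs over observed points only.

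We show that one elementary estimate is enough. It says that the normalized error of $G_{nk}$ is bounded on all intervals and negligible on short ones. This estimate supplies an observation near the true maximizer, localizes the empirical maximizer, and justifies the linearization.

The individual devices are known. Portier (2021) embeds the random nearest neighbor ball in a nonrandom class of sets, as we do. Iterating Doob's inequality goes back to Wichura (1969) and Cairoli (1970). Trapping a perturbed maximum between two evaluations is the envelope argument of Danskin (1966). Our treatment of an unbounded derivative follows Zhou and Sen, who draw on Suh et al. (1970). Our contribution is the reduction of the whole theorem to the one estimate.

Section 2 states the estimate, and section 3 states the main theorem and its corollaries. The proofs are collected in section 4. That of the main theorem is complete at the end of section 4.3.

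## 2. A BOUND FOR THE CONDITIONAL EMPIRICAL PROCESS

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. The real variable $Y$ has density $f$. The variable $X$ lies in a closed interval $\mathcal X\subset[0,\infty)$, bounded or not, and has conditional density $g(x|y)$. For an interval $J\subset\mathcal X$ write $G(J|y)=\int_Jg(x|y)\,dx$. Fix $y_0$ and $C>0$, and let
$$k=k_n\to\infty,\qquad k=O(n^{4/5}),\qquad I_n=\{y:|y-y_0|\le Ck/n\}. \tag{2.1}$$

Select the $k$ covariates nearest to $y$, breaking a tie by any rule, and let $r(y)$ be the largest of their distances from $y$. Almost surely the $Y_i$ are distinct. The selected ones are then exactly those in an interval $B(y)$, closed or half open, with endpoints $y\pm r(y)$. Put
$$G_{nk}(J|y)=k^{-1}\#\{i:X_i\in J,\ Y_i\in B(y)\},\qquad W_n(J,y)=k^{1/2}[G_{nk}(J|y)-G(J|y)].$$
When $J=\mathcal X\cap[0,x]$ we write $x$ in place of $J$.

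Let $U$ be a fixed, arbitrarily small, compact interval centered at $y_0$. A subscript $y$ denotes a partial derivative. We assume:

**[A1]** $f$ is continuously differentiable on $U$, and $f_0=f(y_0)>0$.

**[A2]** For each $x$, $g(x|\cdot)$ is twice differentiable on $U$, and $|g_y(x|y)|+|g_{yy}(x|y)|\le u(x)$ there, with $u$ integrable.

For an interval $A\subset\mathcal X$, of length $|A|$, define
$$\Delta_n(A)=\sup_{y\in I_n}\sup_{J\subset A}|W_n(J,y)|,\qquad \omega(A)=\sup_{y\in U}\sup_{J\subset A}\{G(J|y)+|G_y(J|y)|+|G_{yy}(J|y)|\},$$
where $J$ runs over intervals. Differentiating under the integral gives $\omega(A)\le\int_A\{g(x|y_0)+(1+|U|)u(x)\}\,dx$. Hence
$$\omega(\mathcal X)<\infty,\qquad \omega(A)\to0\ \text{ as }|A|\to0. \tag{2.2}$$

**Theorem 1.** *Assume (2.1), [A1] and [A2]. For nonrandom intervals $A_n\subset\mathcal X$ we have $\Delta_n(A_n)=O_p(\omega(A_n)^{1/2})$. In particular,*
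$$\Delta_n(\mathcal X)=O_p(1),\qquad\text{and}\qquad\Delta_n(A_n)=o_p(1)\ \text{ if }|A_n|\to0.$$

Remarks: (1) Theorems 1 and 2 use [A2] only through the existence of $G_{yy}$ and (2.2). They therefore remain true if the envelope $u$ is replaced by constant bounds on $g,g_y,g_{yy},G_y$ and $G_{yy}$.

(2) Statements about suprema are understood in outer probability where necessary.

## 3. LIMITING BEHAVIOR OF THE EXTREMA

Let $\mathcal N(y)=\{X_i:Y_i\in B(y)\}$ and $\Psi_{01}(x,z)=\partial\Psi(x,z)/\partial z$. Put
$$h(x,y)=\Psi(x,G(x|y)),\qquad h_n(x,y)=\Psi(x,G_{nk}(x|y)),\qquad h^0(y)=\sup_{x\in\mathcal X}h(x,y),$$
$$V_n(y)=k^{1/2}\Big[\max_{x\in\mathcal N(y)}h_n(x,y)-h^0(y)\Big].$$
The next conditions are required for $x\in\mathcal X$ and $y\in U$. The constants $c,c_1,c_2,\rho,h^*>0$ and $m_1,m_2>1$ do not depend on $y$.

**[B1]** $h(\cdot,y)$ attains its supremum at a single point $x^0(y)$.

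**[B2]** $g(x|y)\ge c$ when $|x-x^0(y)|\le\rho$.

**[B3]** $\Psi$ and $\Psi_{01}$ are continuous on $\mathcal X\times[0,1]$, and for $|x-x^0(y)|\le\rho$,
$$c_2|x-x^0(y)|^{m_2}\le h^0(y)-h(x,y)\le c_1|x-x^0(y)|^{m_1}. \tag{3.1}$$
Also $|\Psi_{01}(x,z)|\le\pi(x)$ for all $z$, where $\pi$ is continuous and
$$\sup_{y\in U}\int_{\pi(x)>\lambda}\pi^2(x)\,dG(x|y)\to0\quad\text{as }\lambda\to\infty. \tag{3.2}$$

**[B4]** Every local maximum of $h(\cdot,y)$ on $\mathcal X$, other than the one at $x^0(y)$, is at most $h^0(y)-h^*$. If $\mathcal X$ is unbounded, $\limsup_{x\to\infty}h(x,y)$ counts as a local maximum.

Write $x_0=x^0(y_0)$, $p=G(x_0|y_0)$ and $\xi=\Psi_{01}(x_0,p)$. We can now state the main theorem.

**Theorem 2 (Zhou and Sen).** *Under (2.1), [A1], [A2] and [B1]–[B4],*
$$\sup_{y\in I_n}\Big|V_n(y)-\xi\,k^{1/2}\big[G_{nk}(x^0(y)|y)-G(x^0(y)|y)\big]\Big|\xrightarrow{p}0. \tag{3.3}$$

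Remarks: (1) Zhou and Sen take $k=[tn^{4/5}]$ and $Cf_0\le1$. They also require more smoothness of $f$ and $\Psi$, and positivity of $h^0$ and $\xi$. None of this is needed. In particular, the bundle function $\Psi(x,z)=x(1-z)$, for which $\xi=-x_0$, is allowed. Their [B2] and (3.2) are written with the law of $X$ given $|Y-y|$, which at distance zero is the law used here.

(2) Two conditions are stated as their proof uses them. They call the envelopes in [A2] measurable, but go on to use integrability. They do not mention infinity in [B4], but go on to use a gap between $h^0(y)$ and the values of $h$ at all distant $x$. Section 4.5 shows that (3.3) can fail if either condition is read in the looser way.

(3) If $\pi$ can be chosen nondecreasing, as for the bundle function or for bounded $\mathcal X$, then (3.3) also holds with $\sup_{x\in\mathcal X}$ in place of $\max_{x\in\mathcal N(y)}$ in $V_n$. This too is shown in section 4.5.

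For the limit laws, suppose in addition that $kn^{-4/5}\to t\in[0,\infty)$ and that each $g_{yy}(x|\cdot)$ is continuous at $y_0$. Both hold in the setting of Zhou and Sen. Put
$$\beta=\{f_0G_{yy}(x_0|y_0)+2f'(y_0)G_y(x_0|y_0)\}/(24f_0^3).$$

**Corollary 1.** *Under these two assumptions and those of Theorem 2, $V_n(y_0)$ converges in law to $N(\xi\beta t^{5/2},\,\xi^2p(1-p))$.*

**Corollary 2.** *Under the same assumptions, $\{V_n(y_0+sk/n):|s|\le C\}$ converges weakly, in the supremum norm, to a continuous Gaussian process with mean $\xi\beta t^{5/2}$ and covariance $\xi^2p(1-p)(1-f_0|s-s'|)_+$.*

## 4. PROOFS

Throughout, $n$ is large and $K$ denotes a constant that may change from line to line.

### 4.1 Preliminary Results

By a rectangle we mean a product of two intervals. Let $P(Q)$ denote the probability that $(X,Y)\in Q$, and put
$$S_n(Q)=\#\{i:(X_i,Y_i)\in Q\}-nP(Q).$$
The following inequality is standard, and we include its proof.

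**Lemma 1.** *For every rectangle $R$, $\ E\sup_{Q\subset R}|S_n(Q)|\le32\,(nP(R))^{1/2}$, where $Q$ runs over rectangles.*

Proof: Let $\varepsilon_i$ be independent fair signs, independent of the data. Replace $nP(Q)$ by the count from an independent copy of the sample. By Jensen's inequality this does not decrease the expected supremum. The summands are now symmetric and may be multiplied by the $\varepsilon_i$, so
$$E\sup_{Q\subset R}|S_n(Q)|\le2E\sup_{Q\subset R}\Big|\sum_{i:(X_i,Y_i)\in Q}\varepsilon_i\Big|.$$

Condition on the data, and rank the $m$ points in $R$ by each coordinate. For $0\le a,b\le m$, let $T(a,b)$ be the sum of the signs of the points with $X$-rank at most $a$ and $Y$-rank at most $b$. Each sum on the right above is a signed sum of four values of $T$.

For each $a$, $T(a,b)$ is a martingale in $b$, for the filtration that reveals the signs in order of $Y$-rank. So $\max_a|T(a,b)|$ is a submartingale in $b$. Also, $T(a,m)$ is a simple random walk in $a$. Two applications of Doob's $L^2$ inequality give, conditionally,
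$$E\max_{a,b}T(a,b)^2\le4E\max_aT(a,m)^2\le16m.$$
The required expectation is thus at most $2\cdot4\cdot4\,Em^{1/2}\le32(nP(R))^{1/2}$. ∎

We may assume $\rho\le|\mathcal X|$. For each $\ell\le\rho$, the point $x^0(y)$ then lies in an interval $J\subset\mathcal X$ of length $\ell$, and [B2] gives
$$G(J|y)\ge c\ell. \tag{4.1}$$

**Lemma 2.** *Assume [A2] and [B1]–[B4].*

*(a) If $y\in U$, $0<\delta\le\rho$ and $|x-x^0(y)|\ge\delta$, then $h^0(y)-h(x,y)\ge\min(c_2\delta^{m_2},h^*)$.*

*(b) $x^0(y)\to x_0$ as $y\to y_0$.*

Proof: (a) The supremum of the continuous function $h(\cdot,y)$ over such $x$ is attained at $x^0(y)\pm\delta$, or attained at another local maximum, or approached at infinity. Apply (3.1) in the first case and [B4] in the others.

(b) Choose $M$ with $G(M|y_0)>1-c\rho$. The inequality persists for $y$ near $y_0$, and then (4.1) forces $x^0(y)\le M+\rho$. For $x\le M+\rho$,
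$$|h(x,y)-h(x,y_0)|\le\pi(x)\,\omega(\mathcal X)\,|y-y_0|\le K|y-y_0|.$$
Since $h(x^0(y),y)\ge h(x_0,y)$, we get $h(x^0(y),y_0)\ge h^0(y_0)-2K|y-y_0|$. Now apply (a) at $y_0$. ∎

### 4.2 Proof of Theorem 1

The number of $Y_i$ within $k/(nf_0)$ of $y_0$ is binomial with mean $(2+o(1))k$. By Chebyshev's inequality it is at least $k$ with probability tending to one. On that event, for all $y\in I_n$,
$$B(y)\subset B_n:=[y_0-Lk/n,\ y_0+Lk/n]\subset U,\qquad L=2C+1/f_0. \tag{4.2}$$
From now on we work on this event. Write $B=B(y)$. Counting the observations in $J\times B$ and in $\mathcal X\times B$ gives
$$kG_{nk}(J|y)=S_n(J\times B)+n\!\int_BG(J|v)f(v)\,dv,\qquad k=S_n(\mathcal X\times B)+n\!\int_Bf(v)\,dv. \tag{4.3}$$
Subtract $G(J|y)$ times the second equation from the first:
$$k^{1/2}W_n(J,y)=S_n(J\times B)-G(J|y)S_n(\mathcal X\times B)+n\!\int_B[G(J|v)-G(J|y)]f(v)\,dv. \tag{4.4}$$

Let $\omega_n=\omega(A_n)$. We bound the three terms uniformly over $J\subset A_n$ and $y\in I_n$. We have $nP(A_n\times B_n)\le Kk\omega_n$ and $nP(\mathcal X\times B_n)\le Kk$. By Lemma 1, the first term is $O_p(k^{1/2}\omega_n^{1/2})$ and the second is $O_p(k^{1/2}\omega_n)$.

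By Taylor's formula, the integrand in the third term differs from $G_y(J|y)f(y)(v-y)$ by at most $K\omega_n(v-y)^2$. This linear function integrates to zero, because $B$ is centered at $y$. By (2.1), the third term is therefore bounded in absolute value by
$$K\omega_n\,n(k/n)^3\le K\omega_nk^{1/2}.$$
Since $\omega_n$ is bounded, the theorem follows. ∎

### 4.3 Proof of Theorem 2

All estimates below are uniform in $y\in I_n$. Among the points of $\mathcal N(y)$, let $\tilde x=\tilde x(y)$ be closest to $x^0(y)$, and let $\hat x=\hat x(y)$ maximize $h_n(\cdot,y)$. Put $D_n=h_n-h$. By the mean value theorem,
$$k^{1/2}D_n(x,y)=\Psi_{01}(x,z)\,W_n(x,y) \tag{4.5}$$
for some $z$ between $G(x|y)$ and $G_{nk}(x|y)$.

*Step 1: $\tilde x$ is close to $x^0(y)$.* Take $J=J(y)$ as in (4.1), with $\ell=k^{-1/2}$. By Lemma 2(b), all these intervals lie in one nonrandom interval $A_n$ with $|A_n|\to0$. Theorem 1 gives
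$$k^{1/2}G_{nk}(J(y)|y)\ge c-\Delta_n(A_n)=c-o_p(1).$$
So with probability tending to one, every $J(y)$ contains a point of $\mathcal N(y)$, and $|\tilde x-x^0(y)|\le k^{-1/2}$. On that event, (3.1) and $h_n(\tilde x,y)\le h_n(\hat x,y)$ yield
$$D_n(\tilde x,y)-c_1k^{-m_1/2}\ \le\ k^{-1/2}V_n(y)\ =\ D_n(\hat x,y)-[h^0(y)-h(\hat x,y)]\ \le\ D_n(\hat x,y). \tag{4.6}$$

*Step 2: $\hat x$ is close to $x_0$.* Let $\Pi_n=\max\{\pi(X_i):Y_i\in B_n\}$. For $\epsilon>0$, the union bound and (3.2) give
$$P(\Pi_n>\epsilon k^{1/2})\le\frac{nP(Y\in B_n)}{\epsilon^2k}\ \sup_{v\in U}\int_{\pi(x)>\epsilon k^{1/2}}\pi^2(x)\,dG(x|v)\to0.$$
By (4.5) and Theorem 1, $|D_n(x,y)|\le k^{-1/2}\Pi_n\Delta_n(\mathcal X)=o_p(1)$ for all $x\in\mathcal N(y)$. Then (4.6) shows that $h^0(y)-h(\hat x,y)=o_p(1)$, and Lemma 2 gives $\hat x-x_0=o_p(1)$.

*Step 3: linearization.* Choose nonrandom $\delta_n\to0$ so slowly that, with probability tending to one, $A_n'=\mathcal X\cap[x_0-\delta_n,x_0+\delta_n]$ contains $x^0(y)$, $\tilde x(y)$ and $\hat x(y)$ for every $y\in I_n$. For $x\in A_n'$, the number $z$ in (4.5) satisfies
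$$|z-p|\le k^{-1/2}\Delta_n(\mathcal X)+\omega(A_n')+\omega(\mathcal X)|y-y_0|=o_p(1),$$
so $\Psi_{01}(x,z)=\xi+o_p(1)$. By Theorem 1, $W_n(x,y)=O_p(1)$ and
$$|W_n(x,y)-W_n(x^0(y),y)|\le\Delta_n(A_n')=o_p(1).$$
Hence $k^{1/2}D_n(x,y)=\xi W_n(x^0(y),y)+o_p(1)$, uniformly in $x\in A_n'$.

Now multiply (4.6) by $k^{1/2}$. Since $m_1>1$, both ends equal $\xi W_n(x^0(y),y)+o_p(1)$. This proves (3.3). ∎

### 4.4 Proof of the Corollaries

Corollary 1 is the case $s=0$ of Corollary 2. By Theorems 1 and 2 and Lemma 2(b), $V_n(y)=\xi W_n(x_0,y)+o_p(1)$ uniformly on $I_n$. We therefore evaluate (4.4) at $J=\mathcal X\cap[0,x_0]$.

Lemma 1 and the second equation in (4.3) give, uniformly on $I_n$,
$$d_n(y):=nr(y)/k=1/(2f_0)+o_p(1). \tag{4.7}$$
By dominated convergence, $G_{yy}(x_0|\cdot)$ is continuous at $y_0$. The integrand in (4.4) is thus
$$G_y(x_0|y)f(y)(v-y)+(12f_0^3\beta+o(1))(v-y)^2.$$
By (4.7), the third term of (4.4) is $k^{1/2}(\beta t^{5/2}+o_p(1))$.

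For $|s|\le L$ put $y_s=y_0+sk/n$ and
$$\zeta_i(s)=(I_{\{X_i\le x_0\}}-p)\,I_{\{y_{-L}<Y_i\le y_s\}},\qquad M_n(s)=k^{-1/2}\sum_{i=1}^n[\zeta_i(s)-E\zeta_i(s)].$$
In the second term of (4.4) we may replace $G(J|y)$ by $p$, at a cost $o_p(k^{1/2})$. The endpoints of $B$ account for at most two observations. Hence, uniformly in $|s|\le C$,
$$W_n(x_0,y_s)=M_n(s+d_n(y_s))-M_n(s-d_n(y_s))+\beta t^{5/2}+o_p(1). \tag{4.8}$$

The summands of $M_n$ are independent and $O(k^{-1/2})$, and
$$\operatorname{Cov}(M_n(s),M_n(s'))\to f_0p(1-p)(L+\min(s,s')).$$
By Lindeberg's theorem, the finite dimensional laws converge to those of a Brownian motion $M$ with this covariance.

We use Theorem 15.6 of Billingsley (1968) in the following form. Processes in $D[-L,L]$ converge weakly if their finite dimensional laws converge to those of a continuous process and
$$E\{[M_n(s)-M_n(s_1)]^2[M_n(s_2)-M_n(s)]^2\}\le K(s_2-s_1)^2,\qquad s_1\le s\le s_2. \tag{4.9}$$
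Write the two increments as $k^{-1/2}\sum a_i$ and $k^{-1/2}\sum b_i$, with centered summands, and let $q=P(y_{s_1}<Y\le y_{s_2})\le K(s_2-s_1)k/n$. Then $Ea_1^2\le q$ and $Eb_1^2\le q$. Also $|a_1b_1|\le2q$, because the two ranges of $Y$ are disjoint. The left side of (4.9) equals
$$k^{-2}\big\{nEa_1^2b_1^2+n(n-1)[Ea_1^2Eb_1^2+2(Ea_1b_1)^2]\big\}\le7(nq/k)^2,$$
which proves (4.9).

Thus $M_n$ converges weakly to $M$. Since $M$ is continuous, the convergence holds in the supremum norm, and $d_n$ may be replaced by $1/(2f_0)$ in (4.8). Finally, $M(s+1/(2f_0))-M(s-1/(2f_0))$ has covariance $p(1-p)(1-f_0|s-s'|)_+$. ∎

### 4.5 Proof of the Remarks in Section 3

*The limit at infinity in [B4].* Let $X$ be standard exponential and independent of $Y$, and let $\Psi(x,z)=z+e^{-x}-(x-1)^2e^{-x}$. Then $h(x,y)=1-(x-1)^2e^{-x}$. Its only finite local maximum is at $x_0=1$, and all conditions hold except the clause on infinity.

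The largest point $X^*$ of $\mathcal N(y_0)$ is $\log k+O_p(1)$, so
$$h_n(X^*,y_0)\ge h(X^*,y_0)=1-O_p(k^{-1}\log^2k).$$
Thus $V_n(y_0)\ge-o_p(1)$. But $\xi=1$, and $W_n(1,y_0)$ has a centered nondegenerate normal limit. So (3.3) fails.

*Integrability in [A2].* Shift the origins so that $\mathcal X=[-1,1]$ and $y_0=0$, and let $Y$ be uniform on a small interval $U$. Take a smooth nonincreasing $b$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. Take a smooth $\chi$ that equals $1$ on $[-1/2,1/2]$ and vanishes at $\pm1$. Put $\phi(x,y)=|x|^{3/2}b(y/x)$, with $\phi(0,y)=0$, and
$$G(x|y)=\tfrac{1+x}2+\eta\{1+2xy\chi(x)-\phi(x,y)\},\qquad\Psi(x,z)=z+\tfrac{1-x}2-\eta x^2.$$
Since $\partial\phi/\partial x$ is bounded, $G(\cdot|y)$ is a distribution function with density at least $1/4$ for small $\eta>0$. Each $g(x|\cdot)$ is smooth on $U$, so its derivatives have finite measurable envelopes.

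The function $\phi(\cdot,y)$ is nonincreasing to the left of $y$ and nondecreasing to the right, and $0\le\phi\le(2|x-y|)^{3/2}$. For small $U$, the function $2xy\chi(x)-x^2$ is strictly concave with its maximum at $y$. Hence [B1]–[B4] hold with $x^0(y)=y$, $m_1=3/2$, $m_2=2$ and $\xi=1$.

Let $k=[n^{4/5}]$ and $y=sk/n$, where $0<s<\min(C,1/(2f_0))$. Neither (4.4) nor (4.7) uses [A2]. By (4.4) and Lemma 1, uniformly in $x$,
$$W_n(x,y)=-\eta f_0\,nk^{-1/2}\int_B[\phi(x,v)-\phi(x,y)]\,dv+O_p(1).$$
By (4.7), $B\supset[0,y/4]$ with probability tending to one. At $x=y$ the integral is then at least $y^{5/2}/4$. As $nk^{-1/2}y^{5/2}$ has order $n^{1/10}$, we get $W_n(x^0(y),y)\to-\infty$ in probability.

On the other hand, given the $Y_i$, the points of $\mathcal N(y)$ are independent with densities at least $1/4$. So the one nearest to zero, $X'$, is $O_p(1/k)$. There $W_n(X',y)=O_p(1)$ and $h^0(y)-h(X',y)=O_p(y^2)=O_p(k^{-1/2})$. Thus $V_n(y)$ is bounded below in probability, and (3.3) fails.

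*The supremum over all $x$.* Let $\pi$ be nondecreasing. For $x\le\max\mathcal N(y)$ we have $\pi(x)\le\Pi_n$, so the bound on $D_n$ in Step 2 applies. For larger $x$ we have $G_{nk}(x|y)=1$. By (3.2) and Markov's inequality, $\pi^2(x)[1-G(x|y)]\le K$, and hence
$$|D_n(x,y)|\le\pi(x)[1-G(x|y)]\le K[1-G(x|y)]^{1/2}\le K[k^{-1/2}\Delta_n(\mathcal X)]^{1/2}=o_p(1).$$
So $D_n=o_p(1)$ uniformly on $\mathcal X\times I_n$. Now take for $\hat x$ a point where $h_n(\cdot,y)$ is within $1/k$ of its supremum. Then (4.6) holds up to an error $1/k$, and the rest of section 4.3 is unchanged.
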